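# Sample Sizes for Log-Linear Learning in Games with Many Players

Claude

*Autonomous unpublished manuscript*

***Abstract*—At a fixed temperature, log-linear learning nearly maximises the potential per player in every potential game, whatever the number $n$ of players. When rewards are noisy the players can average $N$ samples before each decision, and the sample sizes known to preserve stochastic stability do not depend on $n$ either. We show that these two guarantees cannot be combined. With independent, identically distributed Gaussian noise, there is a two-action game in which sampled log-linear learning fails at every temperature unless $N$ is of nearly the same exponential order as the number $2^n$ of joint actions. This exponent is sharp. If the noise variance may depend on the joint action, almost exponentially many samples are needed even on networks of bounded degree. On planar networks and lattices, in contrast, a sample size independent of $n$ suffices.**

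## I. Introduction

A distributed optimisation problem can often be written as a potential game, and log-linear learning (LLL) [4], [19] is then a standard way to solve it. At temperature $\tau$, with $q$ actions per player, its expected potential is within $\tau\log q$ per player of the maximum. A designer can therefore choose $\tau$ without knowing the size of the system.

Leslie and Marden [15] extended payoff-based LLL to noisy rewards by replacing each utility with the mean of $N$ observations. One motivation was the cost of evaluating utilities exactly when there are many players. They proved that only potential maximisers are stochastically stable if $N$ grows exponentially in $1/\tau$. Ali, Coucheney and Coupechoux [1] reduced this to $N=O(\tau^{-3})$ for bounded or Gaussian noise. Neither formula involves the number of players, but both results fix the game before letting $\tau\to0$. We ask whether a fixed accuracy per player can in fact be achieved with a sample size that ignores the number of players.

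Existing perturbation bounds do not settle this. They deteriorate with the number of joint actions [6], [18] or with the mixing time [16]. It is also known that small systematic errors in utilities can spoil the stochastically stable states [5]. Here, however, the estimates are unbiased, the expected utilities form an exact potential game, and the designer may raise the temperature to wash out small errors.

In this paper we show that the answer is negative. Identical Gaussian noise can force $N>2^{(1-\delta)n}$ at every temperature (Prop. 1). Gaussian noise with action-dependent variance can force $N>\exp(n/\operatorname{polylog}n)$ when every player has boundedly many neighbours (Prop. 2). Conversely, $O(2^n)$ samples always suffice for two actions, and $O(1)$ suffice if the network can be cut into small pieces (Prop. 3).

The lower bounds adapt the idea of a noise-driven ratchet [21]. Averaging makes the log-odds of accepting a move slightly nonlinear in its gain, so one step up by two outweighs two steps down by one. This bias accumulates along an exponentially long ridge of the potential. The main task is to make the ridge survive at positive temperature. We do so first with a variant of circuit codes [14], and then with a Brownian counter in the spirit of [3], protected by probabilistically checkable proofs as in [10], [11].

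## II. Problem statement and algorithm

There are $n$ players. Player $i$ has an action set $\mathcal A_i$ of size at most $q$ and a utility $U_i$ on $\mathcal A=\prod_i\mathcal A_i$. We write $d$ for Hamming distance. Joint actions at distance one are *adjacent*, and a *path* is a sequence of successively adjacent joint actions.

The game has a potential $\phi$, meaning that $U_i(b)-U_i(a)=\phi(b)-\phi(a)$ whenever $a$ and $b$ differ only in the action of $i$. It is *normalised* if all these differences lie in $[-1,1]$. Its *network* joins two players if the utility of either depends on the action of the other. The noise model and algorithm are those of [15]. We write $\beta=1/\tau$ and $\sigma(t)=1/(1+e^{-t})$.

*Assumption (Noisy rewards):* Each play of $a$ pays player $i$ the amount $U_i(a)$ plus an independent error, whose law depends only on $i$ and $a$ and has mean zero and variance $V_i(a)\le V$.

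> **Algorithm 1** Sampled LLL [15], with parameters $\tau,\omega,N$
>
> In block $t$, each player $i$ acts as follows.
> 1. If $i$ did not experiment in block $t-1$, then with probability $\omega$ she experiments, drawing $a_i(t)$ uniformly. Otherwise $a_i(t)=a_i(t-1)$.
> 2. If $i$ experimented in block $t-1$, she keeps $a_i(t-1)$ with probability $\sigma(\beta\hat\Delta_i)$ and otherwise returns to $a_i(t-2)$.
> 3. She plays $a_i(t-1)$ for $N$ rounds and $a_i(t)$ for $N$ rounds, and sets $\hat\Delta_i$ to the second mean reward minus the first.

Stochastic stability results take $\omega$ to be very small, and we let $\omega\to0$ first. For adjacent $a,b$ differing in the action of $i$, put
$$k(a,b)=\mathbb E\,\sigma\big(\beta(\phi(b)-\phi(a)+\zeta)\big),\qquad Q(a,b)=k(a,b)/|\mathcal A_i|,$$
where $\zeta$ is the error in $\hat\Delta_i$. It has mean zero and variance $(V_i(a)+V_i(b))/N$. Reversing the move negates $\zeta$, so $k(a,b)+k(b,a)=1$.

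Regard $Q$ as a matrix of transition rates. Observed at blocks with no experiment, $a(t)$ is a Markov chain with transition matrix $I+\omega Q+O(\omega^2)$. The other blocks have frequency $O(\omega)$. Hence the long-run distribution of play converges to the unique stationary distribution $\pi$ of $Q$. This is also the stationary distribution of the one-player-at-a-time algorithm of [1]. We study the *loss per player*
$$\mathcal L=\frac1n\big(\max\phi-\mathbb E_\pi\phi\big).$$

Without noise, the rates $Q^0$ are reversible with respect to $\mu\propto e^{\beta\phi}$. For any distribution $\nu$ on $\mathcal A$, expanding the relative entropy gives
$$\max\phi-\mathbb E_\nu\phi\le\tau\big(\log|\mathcal A|+\mathrm{KL}(\nu\,\|\,\mu)\big).\tag{1}$$
In particular, $\mathcal L\le\tau\log q$ without noise.

Multiplying the rewards and $\tau$ by the same constant leaves $Q$ unchanged. In the lower bounds we may therefore use potentials with increments bounded by any constant, and normalise afterwards.

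## III. Sampled LLL needs exponentially many samples

We need two lemmas. The first measures the bias caused by Gaussian noise. For $\zeta\sim\mathcal N(0,s^2)$, write $k(\Delta)=\mathbb E\,\sigma(\beta(\Delta+\zeta))$ and define the odd function
$$g(\Delta)=\log\frac{k(\Delta)}{k(-\Delta)}.$$

*Lemma 1:* (a) For each $\gamma\in(0,1]$ there is $\beta_0$ such that, if $\beta\ge\beta_0$, $\beta s^2\le\gamma/2$ and $\Delta\ge\gamma$, then
$$\tfrac38\beta^2s^2\le\beta\Delta-g(\Delta)\le\tfrac12\beta^2s^2.$$
(b) There is an absolute constant $b_0$ such that $g(1)\ge b_0$ implies $g(2)-2g(1)\ge s^2g(1)$.

*Proof:* (a) Let $v=\beta s^2/2$ and $H(t)=\mathbb E\operatorname{sech}(\beta(t+\zeta)/2)$, an even function. Since $\sigma(t)=\frac12e^{t/2}\operatorname{sech}(t/2)$, completing the square gives
$$k(\pm\Delta)=\tfrac12e^{\beta^2s^2/8}e^{\pm\beta\Delta/2}H(\Delta\pm v).$$
Therefore
$$\beta\Delta-g(\Delta)=\int_{\Delta-v}^{\Delta+v}-\frac{H'(t)}{H(t)}\,dt=\frac\beta2\int_{\Delta-v}^{\Delta+v}\mathbb E\tanh(\beta Y_t/2)\,dt,$$
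where $Y_t$ has density proportional to $\operatorname{sech}(\beta y/2)e^{-(y-t)^2/2s^2}$. The upper bound follows from $\tanh\le1$.

The likelihood ratio of $Y_t$ to $\mathcal N(t-v,s^2)$ is proportional to $\sigma(\beta y)$, which is increasing. Also $t-v\ge\gamma/2$ on the range of integration. So $Y_t$ stochastically dominates $\gamma/2+\zeta$. As $s^2\le\gamma/(2\beta)$, we get $\mathbb E\tanh(\beta Y_t/2)\ge3/4$ for large $\beta$, which gives the lower bound.

(b) Put $\lambda=\min(\beta,s^{-2})$. We have $g(1)\le-\log k(-1)$ and $k(-1)\ge\frac12\max\{\sigma(-\beta),\mathbb P(\zeta>1)\}$. Taking $b_0$ large therefore makes $\lambda$ as large as we wish, and it suffices to prove
$$g(1)\le\lambda,\qquad g(2)-2g(1)\ge\lambda^2s^2/4.\tag{2}$$
If $\beta s^2\le1/2$, then $\lambda=\beta$ and (2) follows from (a) with $\gamma=1$.

Otherwise $1/2<\lambda s^2\le1$. From $\sigma(\beta t)\le e^{\lambda t}$ and $k(2)\ge1/2$ we obtain
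$$g(2)\ge2\lambda-\lambda^2s^2/2-\log2.$$
For either possible value of $\lambda$ we have $\beta(1-\lambda s^2)=\lambda(1-\lambda s^2)$. Hence $k(-1)\ge\frac12e^{-\lambda(1-\lambda s^2)}\mathbb P(\zeta\ge\lambda s^2)$, and the Gaussian tail estimate gives
$$g(1)\le\lambda-\lambda^2s^2/2+O(\log\lambda).$$
Since $\lambda^2s^2>\lambda/2$, these two bounds imply (2) for large $\lambda$. ∎

The second lemma says that a chain which is reversible on a set $S$ is close to equilibrium there, provided the boundary is rarely visited. Let $\partial S$ be the set of points of $S$ adjacent to a point outside $S$.

*Lemma 2:* Suppose every player has two actions. Let $W:S\to(0,\infty)$ satisfy $W(x)k(x,y)=W(y)k(y,x)$ for all adjacent $x,y\in S$, and put $f=\pi/W$. If $x$ and $y$ are joined by a path in $S$ on which $W\ge w$, then
$$f(x)\le f(y)+4n2^n\,\pi(\partial S)/w,\tag{3}$$
$$f(x)\le f(y)\exp\Big(4n2^n\sum_{z\in\partial S}W(z)/w\Big).\tag{4}$$

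*Proof:* For adjacent $z,z'\in S$, the net stationary flow from $z$ to $z'$ is $C(z,z')(f(z)-f(z'))$, where $C(z,z')=W(z)k(z,z')/2$ is symmetric. On the path $C\ge w/4$, since one of $k(z,z')$ and $k(z',z)$ is at least $1/2$.

Take a step of the path with $f(z)>f(z')$, and let $T=\{a\in S:f(a)\le f(z')\}$. The net flow into $T$ is zero, and every edge from $S\setminus T$ contributes positively. The flow from $T$ to the outside of $S$ is at most $n\pi(T\cap\partial S)$. Hence
$$\frac w4\big(f(z)-f(z')\big)\le n\pi(T\cap\partial S)\le n\min\Big\{\pi(\partial S),\ f(z')\sum_{a\in\partial S}W(a)\Big\}.$$
We may assume the path has fewer than $2^n$ steps. Adding the first bound along it gives (3), and multiplying the resulting ratios for the second gives (4). ∎

*Proposition 1:* Fix $\delta\in(0,1)$ and $V>0$, and let all reward errors be $\mathcal N(0,V)$. There is $c>0$ such that, for all large $n$, some normalised $n$-player potential game with two actions per player has
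$$\mathcal L\ge c\qquad\text{for every }\tau>0\text{ and every }N\le2^{(1-\delta)n}.$$

*Proof:* We build a long chain of well-separated subcubes and put a sawtooth potential along it. We then show that the bias of Lemma 1 carries play away from the maximum, which lies at the start of the chain.

*The ridge.* Let $B=\lceil8/\delta\rceil$, $\ell=\lfloor(1-\delta/4)n/B\rfloor$ and $m=B\ell$. Divide $m$ of the players into $B$ groups of size $\ell$, indexed modulo $B$. Put
$$u=\lfloor\varepsilon\ell\rfloor,\qquad r=3u,\qquad R=2r+7.$$
For small $\varepsilon=\varepsilon(\delta)$, the Gilbert–Varshamov bound provides $3P$ words in $\{0,1\}^\ell$ at mutual distance at least $R$, with $P\ge2^{(1-\delta/4)\ell}$. Label them by $\{1,\dots,P\}\times\mathbb Z_3$.

Take a de Bruijn sequence $y_1,\dots,y_{J+B}$ over $\{1,\dots,P\}$, of length $J+B=P^{B-2}$, in which no string of $B-2$ consecutive symbols occurs twice. Then
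$$J+B\ge2^{(1-3\delta/4)n-B}.\tag{5}$$
Let $w_t$ be the word labelled $(y_t,\lfloor t/B\rfloor\bmod3)$. For $1\le j\le J$, let $Z_j\subset\{0,1\}^m$ be the subcube in which group $t$ plays $w_t$ for $j<t<j+B$, while group $j$ is free. Consecutive subcubes intersect. We claim that
$$d(Z_j,Z_{j'})\ge R\qquad\text{if }|j-j'|\ge2.\tag{6}$$

Suppose the distance is less than $R$. The two subcubes then prescribe the same word to every group that both fix, and there are at least $B-2$ such groups. The group and label of $w_t$ determine $t$ modulo $3B$. So the two index intervals share at least $B-2$ residues modulo $3B$, which forces $j'-j=3Bi+e$ with $|e|\le1$. Then $y_t=y_{t+3Bi}$ for $B-2$ consecutive values of $t$, so $i=0$. This proves (6).

*Coordinates.* Let $\rho(x)=\min_jd(x,Z_j)$, and let $e_j(x)$ be the distance between $w_j$ and the actions of group $j$ in $x$. Say that $x$ is *near* $j$ if $d(x,Z_j)\le r+1$. By (6), a point is near at most two indices, which are then consecutive. Since $Z_{j-1}$ prescribes $w_j$ to group $j$, while $Z_{j+1}$ prescribes $w_{j+B}\ne w_j$,
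$$x\text{ near }j-1\ \Rightarrow\ e_j(x)\le r+1,\qquad x\text{ near }j+1\ \Rightarrow\ e_j(x)\ge r+6.\tag{7}$$
For $x$ near $j$, define the position along the ridge by
$$h(x)=3(j-1)+\min\{3,\max\{0,e_j(x)-r-2\}\}.$$
By (7), this does not depend on the choice of $j$.

Let $x,x'$ be adjacent with $\rho(x)=d(x,Z_j)\le r$, and suppose $h(x)\ne h(x')$. Then $e_j(x)$ and $e_j(x')$ are consecutive integers in $[r+2,r+5]$. The mover thus belongs to the free group of $Z_j$, and by (6) and (7), $x'$ is near no other index. So $\rho(x')=\rho(x)$. In other words, *a move within $\{\rho\le r\}$ changes at most one of $h$ and $\rho$, and changes it by one.*

*The game.* Let $F(h)=-h$ for $h\le u-2$. From $h=u-2$ onwards, let the increments of $F$ repeat the pattern $-1,-1,+2$. Thus $-u\le F\le0$. Define
$$\phi(x)=\begin{cases}\max\{F(h(x))-\rho(x),\,-r\}&\text{if }\rho(x)\le r,\\-r&\text{otherwise.}\end{cases}$$
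Then $\max\phi=0$. Since $\phi=-r$ where $\rho=r$, all increments of $\phi$ lie in $[-2,2]$. Give the $m$ players any utilities with potential $\phi$, and give each remaining player the utility $-a_i$. The two sets of players evolve independently under $Q$.

Fix $\tau$ and $N$, and put $s^2=2V/N$, $b=g(1)$ and $\eta=g(2)-2g(1)$. Let $b_1=\max(b_0,10B/\varepsilon)$. If $b<b_1$, each of the $n-m\ge\delta n/4$ remaining players plays her worse action with probability at least $\sigma(-b_1)$, and we are done. So assume $b\ge b_1$. Then $bu\ge5m$, and $\eta\ge s^2b$ by Lemma 1(b). From now on we consider only the first $m$ players.

*The stationary distribution.* Let $S=\{\rho\le2u\}$, on which $\phi=F(h)-\rho$. Let $G(h)$ be the number of increments $+2$ of $F$ between $0$ and $h$. Because a move changes only one of $h$ and $\rho$, the weight
$$W=\exp\big(b\phi+\eta G(h)\big)$$
satisfies the hypothesis of Lemma 2 on $S$.

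Let $1\le j\le2u$. A point with $\rho=j$ has at least $j$ moves that decrease $\rho$, each of rate at least $1/4$. A point with $\rho=j-1$ has at most $m$ moves that increase $\rho$, each of rate at most $e^{-b}/2$. Balancing these flows gives $\pi(\rho=j)\le(2me^{-b}/j)\,\pi(\rho=j-1)$. Hence
$$\pi(\partial S)\le\pi(\rho=2u)\le\frac{(2m)^{2u}}{(2u)!}e^{-2bu}\le e^{2m-2bu}.$$

Choose $y\in Z_J$ with $h(y)=3J$. By (5) and the bound on $N$, for large $n$,
$$\eta G(3J)\ge\frac{2V}{N}\,b\,(J-u)\ge2bu,$$
so $W(y)\ge e^{bu}$.

Now let $\phi(x)>-(u-2)$. Then $x\in S$ and $G(h(x))=0$, so $W(x)\le1$. Moving straight from $x$ to its nearest subcube, and then along the subcubes to $y$, gives a path in $S$ on which $W\ge e^{-bu}$. By (3),
$$\pi(x)\le e^{-bu}+4m2^me^{2m-bu}\le e^{-5m}+4m2^me^{-3m}.$$
There are at most $2^m$ such points, so for large $n$ their total probability is at most $1/2$. The expected loss is therefore at least $(u-2)/2$, which is at least a constant times $n$. ∎

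In particular, the guarantee of [1] with $N=O(\tau^{-3})$ takes effect in this game only when $\tau$ is exponentially small in $n$.

## IV. Bounded degree is not enough

In Prop. 1 most players interact with most others. We now build a ridge from local interactions, using three known results.

- *Codes* [22]. There are systematic binary codes with constant rate, constant relative distance and encoding circuits of linear size.
- *Assignment testers* [8, Section 9] (see also [9]). A Boolean circuit of size $s$ can be turned into a list of $s(\log s)^{O(1)}$ constraints, each on $O(1)$ input or auxiliary bits. Every accepted input extends to a satisfying assignment. For any assignment, the fraction of violated constraints is at least a constant times the relative distance of its input from the accepted inputs.
- *Expanders* [13]. There are bounded-degree graphs of every order in which each set of at most half the vertices has at least as many outgoing edges as vertices. For each $\alpha>0$ and all large $m$, there are bounded-degree graphs on $m$ vertices in which any two sets of size at least $\alpha m/3$ are joined by an edge.

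*Lemma 3:* There are constants $C_0,D$ such that, for all large $M$, the following exist: binary words $E(0),\dots,E(K)$ at mutual distance at least $R=M/D$, where $K\ge\exp(M/(\log M)^{C_0})$, and a *test* consisting of $m\in[M,DM]$ constraints on at most $DM$ bits $(X,X',\Pi)$. Each constraint contains at most $D$ bits, each bit occurs in at most $D$ constraints, and:

(i) for each $j<K$, some $(E(j),E(j+1),\Pi)$ satisfies the test;

(ii) if $w$ constraints are violated, then $(X,X')$ is within distance $Dw$ of some $(E(j),E(j+1))$.

*Proof:* Encode the integers $0,\dots,K=2^\nu-1$ by a code as above, of length $\ell=O(\nu)$. Pairs of codewords of consecutive integers are recognised by a circuit of size $O(\nu)$. Apply the assignment tester to this circuit. We may take $\nu=M/(\log M)^{O(1)}$ such that $\ell$ and the length of the list are at most $M$. Repeat the list until its length is in $[M,2M]$.

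We reduce degrees as in [20]. Replace each bit by a cloud containing one copy for each of its occurrences. Add $t=\lceil M/\ell\rceil$ further copies to the cloud of each input bit, and let these form $X$ and $X'$. Impose equality along the edges of an expander on each cloud. Let $E(j)$ be the codeword of $j$ with each bit repeated $t$ times. The size, degree and distance bounds and (i) are immediate.

If $w$ constraints are violated, at most $w$ copies disagree with the majority of their cloud. The majority values therefore violate at most $2w$ constraints of the list. So the majority input is within $O(w\ell/M)$ of an accepted pair. Multiplying by $t$ and adding $w$ gives (ii). ∎

*Proposition 2:* There are constants $c,C>0$ such that, for all large $n$, some normalised $n$-player potential game with two actions per player and network degree at most $C$ has the following property. For every $\tau>0$ and every $N\le\exp(n/(\log n)^C)$, there are variances $V_i(a)\in(0,1]$ for which Gaussian reward errors give $\mathcal L\ge c$.

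*Proof:* We build a counter that cannot skip a value without violating a constant fraction of its constraints, and choose the variances to drive it forwards. Rewriting one register while the others are tested follows [10].

*The counter.* Apply Lemma 3 with $M=\lfloor n/(12D)\rfloor$, and put $\alpha=1/(8D^3)$. For $p\in\mathbb Z_3$, take a register $X_p$ and a copy of the test on $(X_p,X_{p+1},\Pi_p)$. Give constraint $e\in\{1,\dots,m\}$ of test $p$ a switch bit $(p,e)$, and count the constraint as violated only when its switch is on.

Take an expander of the second kind on $\{1,\dots,m\}$. For each walk $e_0,e_1,e_2$ in it, add a *guard* constraint requiring at least one of the switches $(0,e_0),(1,e_1),(2,e_2)$ to be on. Each bit is a player. This uses at most $n/2$ players, and the others occur in no constraint. Let $\operatorname{viol}(x)$ be the total number of violations.

Call $j$ a *reading* of $x$ if, for some $p$, the registers $X_p$ and $X_{p+1}$ are within $R/4$ of $E(j)$ and $E(j+1)$ respectively. Any two pairs of registers share a register. Hence readings of equal or adjacent joint actions differ by at most one.

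If $\operatorname{viol}(x)<\alpha m/3$, then $x$ has a reading. To see this, suppose each test had at least $\alpha m$ switches off. Fewer than $\alpha m/3$ vertices have no neighbour that is off in test 0, and likewise for test 2. So more than $\alpha m/3$ vertices would be midpoints of violated guards, a contradiction. Some test therefore has fewer than $\alpha m$ switches off. Fewer than $2\alpha m$ of its constraints fail, counting those switched off, and Lemma 3(ii) gives a reading because $2\alpha mD\le R/4$.

Let $x^0$ satisfy test 0 with $(X_0,X_1)=(E(0),E(1))$, with exactly the switches of test 0 on. Suppose that only test $p$ is on, and that it is satisfied with words $E(j),E(j+1)$, where $j+2\le K$. We can rewrite $X_{p+2}$ as $E(j+2)$, rewrite $\Pi_{p+1}$ to satisfy test $p+1$, switch on test $p+1$, and switch off test $p$. Done one bit at a time, this violates nothing. So a path without violations leads from $x^0$ to some $y$ with reading $K-1$.

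*The game.* Choose a constant $\gamma\in(0,1/2]$ with $6\gamma n\le\alpha m/3$, and put $u=\gamma n$. Let
$$\phi(x)=-\operatorname{viol}(x)-\gamma\,d(x,x^0),$$
and let $U_i$ be the sum of the terms of $\phi$ that involve player $i$. The network has bounded degree. Every increment of $\phi$ has absolute value in $[\gamma,\Lambda]$, for a constant $\Lambda\ge1$.

Let $\beta_1=\max(\beta_0,4/\gamma)$, with $\beta_0$ from Lemma 1(a). If $\beta<\beta_1$, take all variances equal to one. Each of the at least $n/2$ unconstrained players then loses $\gamma$ with probability $k(-\gamma)\ge\sigma(-\beta_1\gamma)/2$, and we are done. So assume $\beta\ge\beta_1$.

*The variances.* Every point of $S=\{\phi>-6u\}$ has a reading. Let $h(x)$ be the least one, and put
$$\psi=\frac{3uh}{K},\qquad\kappa=\frac{\gamma}{8N},\qquad b=\beta\Big(1-\frac{\kappa}{2\Lambda}\Big).$$
Take adjacent $x,x'\in S$, differing in the action of $i$, with $\Delta=\phi(x')-\phi(x)>0$. For $C>C_0$ and large $n$, the bound on $N$ gives $|\psi(x')-\psi(x)|\le3u/K<\kappa\gamma/(2\Lambda)$. Consequently
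$$0<\beta\Delta-b\big(\Delta+\psi(x')-\psi(x)\big)\le\beta\kappa.$$
As $s^2$ increases from $0$ to $\gamma/(2\beta N)$, the quantity $\beta\Delta-g(\Delta)$ moves continuously from $0$ to at least $\beta\kappa$, by Lemma 1(a). So some $s>0$ in this range gives
$$g(\Delta)=b\big(\Delta+\psi(x')-\psi(x)\big).$$
Set $V_i(x)=V_i(x')=Ns^2/2\le1$. With two actions, each pair $(i,x)$ belongs to only one edge, so these choices do not conflict. Set all other variances to one. Then $W=e^{b(\phi+\psi)}$ satisfies the hypothesis of Lemma 2 on $S$.

*The stationary distribution.* We have $bu\ge2n$ and $0\le\psi\le3u$. On $\partial S$ we have $\phi\le-6u+\Lambda\le-5u$, so $W\le e^{-2bu}$ there. Also $\phi(y)\ge-u$ and $h(y)\ge K-2$, so $W(y)\ge e^{bu}$.

Let $r=\min(u/\Lambda,R/4)$, and suppose $d(x,x^0)\le r$. Then $x\in S$ and $h(x)=0$, so $W(x)\le1$. Moving straight to $x^0$ and then following the counter to $y$ keeps $\phi\ge-u$, and hence $W\ge e^{-bu}$. By (4),
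$$\pi(x)\le e^{-bu}\exp\big(4n4^ne^{-bu}\big)\le e^{1-2n}$$
for large $n$. These points have total probability at most $1/2$, and $\phi\le-\gamma r$ at all others. Thus $\mathcal L\ge\gamma r/(2n)$, which is bounded below by a positive constant. ∎

## V. Sample sizes that suffice

Call a network *$(\varepsilon,K)$-separable* if deleting at most $\varepsilon n$ players leaves components of at most $K$ players. For every $\varepsilon>0$, planar networks have this property with $K=O(\varepsilon^{-2})$ [17]. Subgraphs of a lattice of fixed dimension also have it with $K$ independent of $n$, as one sees by cutting the lattice into boxes. Put
$$\theta=\frac{V(1+e^{1/\tau})}{10N\tau^2}.$$

*Proposition 3:* Consider any normalised potential game with noisy rewards, not necessarily Gaussian.

(i) If $\theta\le1/2$, then $\mathcal L\le\tau\log q+3\tau\theta|\mathcal A|/n$.

(ii) If the network is $(\varepsilon,K)$-separable, then
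$$\mathcal L\le\varepsilon+\tau\log q+6Kq^{K+1}e^{K/\tau}\,\theta.$$

*Proof:* We have $|\sigma''|\le1/10$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le2V/N$. By Taylor's theorem, noise changes $k(a,b)$ by at most $\beta^2V/(10N)$. The noiseless value is at least $1/(1+e^\beta)$, so
$$|Q(a,b)/Q^0(a,b)-1|\le\theta.\tag{8}$$
For $\theta\le1/2$ we have $\log\frac{1+\theta}{1-\theta}\le3\theta$.

(i) We argue as in [6]. By the Markov chain tree theorem [2], $\pi(a)$ is proportional to a sum, over spanning trees directed towards $a$, of products of $|\mathcal A|-1$ rates. The same holds for $\mu$ with the rates $Q^0$. Hence $\pi/\mu\le e^{3\theta|\mathcal A|}$, and (1) gives the claim.

(ii) Since $\mathcal L\le1$, we may assume $\theta\le1/2$ and $\tau\log q\le1$. We first show that $\pi$ nearly satisfies noiseless detailed balance, by an entropy argument in the style of [12].

Let $f=\pi/\mu$ and $J_{ab}=\pi(a)Q(a,b)$. With sums taken over unordered adjacent pairs, stationarity gives
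$$\sum(J_{ab}-J_{ba})\log\frac{f(a)}{f(b)}=0.$$
By (8) and the reversibility of $Q^0$, $\log(f(a)/f(b))$ is within $3\theta$ of $\log(J_{ab}/J_{ba})$. Put $I=\sum|J_{ab}-J_{ba}|$. Using $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$, the Cauchy–Schwarz inequality and $\sum(J_{ab}+J_{ba})\le n$, we obtain
$$\frac{2I^2}{n}\le\sum(J_{ab}-J_{ba})\log\frac{J_{ab}}{J_{ba}}\le3\theta I.$$
So $I\le3n\theta/2$. Writing $r_{ab}=|\pi(a)Q^0(a,b)-\pi(b)Q^0(b,a)|$ and using (8) again,
$$\sum r_{ab}\le I+n\theta\le3n\theta.\tag{9}$$

Now let $\Gamma$ be a component left by the deletion. Let $\ell_\Gamma(a)\in[0,K]$ be the largest gain in $\phi$ that its players can achieve from $a$ by changing their own actions. Fixing all actions outside $\Gamma$ gives a set $T$ of at most $q^{|\Gamma|}$ joint actions. Let $a^*$ maximise $\phi$ on $T$, put $w=e^{-\beta\ell_\Gamma}$, and let $r_T$ be the sum of $r_{ab}$ over adjacent pairs in $T$.

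On $T$, the quantity $w(a)Q^0(a,b)$ is symmetric and at least $e^{-\beta K}/(2q)$. Summing the differences of $\pi/w$ along a shortest path to $a^*$, and using $w\le1$, gives
$$|\pi(a)-\pi(a^*)w(a)|\le2qe^{\beta K}r_T.$$
The function $\ell_\Gamma-\tau|\Gamma|\log q$ has absolute value at most $K$. Its $w$-weighted sum over $T$ is nonpositive, by (1) applied on $T$. Therefore
$$\sum_{a\in T}\pi(a)\big(\ell_\Gamma(a)-\tau|\Gamma|\log q\big)\le2Kq^{K+1}e^{\beta K}r_T.$$
Each adjacent pair is counted for at most one choice of $\Gamma$ and $T$. Summing over these choices and applying (9) gives
$$\sum_\Gamma\mathbb E_\pi\ell_\Gamma\le n\big(\tau\log q+6Kq^{K+1}e^{\beta K}\theta\big).$$

Finally, with the deleted players' actions fixed, the gains of different components add. Fixing those actions lowers the maximal potential by at most $\varepsilon n$. So $\max\phi-\phi(a)\le\varepsilon n+\sum_\Gamma\ell_\Gamma(a)$, and the result follows. ∎

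For two actions and any fixed target loss, part (i) gives a fixed $\tau$ with $N=O(2^n/n)$. The exponent in Prop. 1 is therefore sharp. Part (ii) gives $\tau$ and $N$ independent of $n$ on planar networks and lattices, however slowly the dynamics mix. Disjoint copies of the game in Prop. 1 show that its exponential dependence on $K$ cannot be removed.

## VI. Conclusion

We have shown that stochastic stability hides an exponential cost of sampling. For a fixed accuracy per player, sampled LLL can require nearly as many observations per decision, on the exponential scale, as the game has joint actions. Bounding the number of neighbours does not prevent an almost exponential cost, whereas separability of the network removes all dependence on its size.

The lower bounds concern the logit rule applied to sample means. Other rules can do better: if the noise is Gaussian with known variance, the correction of [7] restores exact detailed balance. Also, the variances in Prop. 2 depend on the whole joint action, as [15] permits, and are chosen after $\tau$ and $N$. We have not determined whether identically distributed noise can defeat every fixed sample size on networks of bounded degree.

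## References

[1] Ali, M. S., P. Coucheney, and M. Coupechoux (2017). Optimal distributed channel assignment in D2D networks using learning in noisy potential games. arXiv:1701.04577.

[2] Anantharam, V. and P. Tsoucas (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, *8*, 189–192.

[3] Bennett, C. H. (1982). The thermodynamics of computation: a review. *International Journal of Theoretical Physics*, *21*, 905–940.

[4] Blume, L. E. (1993). The statistical mechanics of strategic interaction. *Games and Economic Behavior*, *5*, 387–424.

[5] Brown, P. N., H. P. Borowski, and J. R. Marden (2017). Are multiagent systems resilient to communication failures? arXiv:1710.08500.

[6] Candogan, O., A. Ozdaglar, and P. A. Parrilo (2013). Dynamics in near-potential games. *Games and Economic Behavior*, *82*, 66–90.

[7] Ceperley, D. M. and M. Dewing (1999). The penalty method for random walks with uncertain energies. *Journal of Chemical Physics*, *110*, 9812–9820.

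[8] Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, *54*(3), article 12.

[9] Goldreich, O. and O. Meir (2007, revised 2019). Bridging a small gap in the gap amplification of assignment testers. Comment 3 on ECCC TR05-046.

[10] Guruswami, V., Karthik C. S., P. Manurangsi, X. Ren, and K. Wu. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. arXiv:2312.17140.

[11] Hirahara, S. and N. Ohsaka (2024). Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. *Proceedings of STOC 2024*.

[12] Holley, R. (1971). Free energy in a Markovian model of a lattice spin system. *Communications in Mathematical Physics*, *23*, 87–99.

[13] Hoory, S., N. Linial, and A. Wigderson (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, *43*, 439–561.

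[14] Klee, V. (1967). A method for constructing circuit codes. *Journal of the ACM*, *14*, 520–528.

[15] Leslie, D. S. and J. R. Marden (2011). Equilibrium selection in potential games with noisy rewards. *Proceedings of NetGCooP 2011*.

[16] Lin, N., Y. Liu, and A. Smith (2023). Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.

[17] Lipton, R. J. and R. E. Tarjan (1980). Applications of a planar separator theorem. *SIAM Journal on Computing*, *9*, 615–627.

[18] Maddux, A., R. Ouhamma, and M. Kamgarpour (2024). Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games. arXiv:2405.15497.

[19] Marden, J. R. and J. S. Shamma (2012). Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation. *Games and Economic Behavior*, *75*, 788–808.

[20] Papadimitriou, C. H. and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, *43*, 425–440.

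[21] Reimann, P. (2002). Brownian motors: noisy transport far from equilibrium. *Physics Reports*, *361*, 57–265.

[22] Spielman, D. A. (1996). Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, *42*, 1723–1731.
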